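\documentclass[12pt, reqno]{amsart}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[colorlinks=true, citecolor=blue, linkcolor=black, urlcolor=black]{hyperref}

\title[The fastest decaying centered moment]
{The fastest decaying moment of centered random permutation matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\begin{abstract}
We ask how small the expectation of a product of $k\ge2$ entries of a centered uniform $N\times N$ permutation matrix can be. For fixed indices, with repetitions allowed, we prove that it cannot decay faster than $N^{-k-\lceil \nu/2\rceil}$, where $\nu$ is the largest number of these entries lying in distinct rows and columns. This exponent is attained for every $\nu\ge 2$. For fixed $k$ and large $N$, the diagonal moment $a_k(N)$ studied by Collins and Nagatsu is, up to relabeling, the unique moment of degree $k$ of smallest absolute value. A lower bound that loses a factor exponential in $k$ holds for all $2\le k\le N$, outside a small set of dimensions. The proof locates real zeros of the moments at negative values of $N$. We also show that cancellations of arbitrarily high order occur for distinct entries, even when the relevant root of the rook polynomial is simple.
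\end{abstract}

\maketitle

\section{Introduction}

Trace methods for random regular graphs and random lifts \cite{B20,BC19} depend on cancellations in the moments
\begin{equation}\label{eq:moment}
\int_{g\in S_N}[g_{i_1j_1}]\cdots[g_{i_kj_k}]\,\d g,
\qquad [g_{ij}]:=g_{ij}-\frac1N,
\end{equation}
where $g$ is a uniform permutation matrix. In these arguments the gain comes from isolated entries, those that occur once and share no row or column with another entry. Each of them brings a factor of order $N^{-1/2}$; see \cite[Proposition 11]{B20} and \cite[Lemma 6.6]{MR25}, both stated for random perfect matchings.

Collins and Nagatsu \cite{CN25} explained this gain by a Weingarten calculus. They expressed the centered Weingarten function, without cancellation, through the diagonal moments
\[
a_k(N):=\int_{g\in S_N}[g_{11}]\cdots[g_{kk}]\,\d g,
\]
which have order $N^{-k-\lceil k/2\rceil}$ for $k\geq 2$. A general moment \eqref{eq:moment} is a sum of Weingarten coefficients of both signs, and it can be much smaller than its terms \cite[Example 7.2]{CN25}.

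The closest work to ours is that of Cardin, Collins and Nagatsu \cite{CCN26}. Among other things, they obtain sharp uniform estimates for entries in distinct rows and columns. For $k$ distinct entries in arbitrary position, they bound the moment by $O(N^{-k-\lceil m/2\rceil})$, where $m$ is the multiplicity of $-1$ as a root of the rook polynomial. They also give five entries for which one more power of $N$ cancels \cite[Section 6.3]{CCN26}.

These examples suggest a question in the opposite direction, which does not seem to have been considered: \emph{how small can a centered moment be?} In particular, can repeated or conflicting entries produce a moment of degree $k$ that decays faster than $a_k(N)$? Let $\nu$ be the largest number of entries in \eqref{eq:moment} that lie in distinct rows and columns. Counting the degree of the denominator only shows that a nonzero moment has order at least $N^{-k-\nu+1}$. We prove the following.

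(1) For fixed indices and $k\ge2$, the moment \eqref{eq:moment} has exact order $N^{-\omega}$ for an integer
\[
\omega\le k+\lceil \nu/2\rceil
\]
(Theorem \ref{thm:main}). The bound is attained for every $\nu\ge2$. Up to relabeling, $a_k(N)$ is the only moment of degree $k$ with the fastest decay (Corollary \ref{cor:smallest}).

(2) There is a version that is uniform in the degree. For $k\geq2$, any indices in $\{1,\dots,k\}$, $0<\varepsilon\le1$ and $X\ge k$, the moment has absolute value at least $(\varepsilon/10^4)^k a_k(N)$ for all but at most $\max(k,\varepsilon X)$ integers $N\in[k,X]$ (Theorem \ref{thm:uniform}). Some exceptions are necessary, since a moment may vanish in a particular dimension.

(3) For $k\ge2$, every moment has at least $\lfloor\nu/2\rfloor-1$ distinct negative real zeros as a rational function of $N$, with explicit bounds on their size (Theorem \ref{thm:zeros}). This is the source of (1) and (2). The function $a_k(N)$ has no other zeros, which gives a product formula for it.

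(4) The additional cancellation observed in \cite{CCN26} can be of any order: for every $r\ge1$ there is a product of distinct entries with $m=1$ and $\omega=k+r$ (Theorem \ref{thm:deep}). Hence the gap between the exponent $k+\lceil m/2\rceil$ and the true exponent is unbounded.

Negative dimensions are useful for two reasons. When $N<0$, a repeated entry acts as a positive weight, so the weighted rook polynomial has real roots by the Heilmann--Lieb theorem \cite{HL72}. At the same time, the Kummer function found in \cite{CN25} becomes a Laguerre polynomial with real roots. The moment is a value of the Walsh convolution \cite{W22,MSS22} of these two polynomials, and we follow the roots of this convolution as $N$ runs from $0$ to $-\infty$. The combinatorial input is an inequality between opposite roots of a rook polynomial (Proposition \ref{prop:opposite}).

Section \ref{sec:rook} writes the moments as rational functions of $N$, and Section \ref{sec:zeros} locates their negative zeros. We deduce the extremal results in Section \ref{sec:fastest} and the uniform bound in Section \ref{sec:uniform}. Section \ref{sec:examples} contains the examples of cancellation.

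\section{Centered moments and rook polynomials}\label{sec:rook}

\subsection{Notations}
A \emph{pattern} $H$ is a finite nonempty set $E$ of positions $e=(i,j)$ together with multiplicities $p_e\ge1$. Its \emph{degree} is $k=\sum_e p_e$. We call $H$ a \emph{board} if all $p_e$ equal $1$. Relabeling rows and columns does not change a moment, so we may assume that all indices are at most $k$. For $N\ge k$ we put
\[
I_H(N):=\int_{g\in S_N}\prod_{e\in E}[g_e]^{p_e}\,\d g .
\]

We view $E$ as the edge set of a bipartite graph whose vertices are the rows and columns that it meets. A \emph{matching} is a subset of $E$ with no two positions in the same row or column, and $\nu$ is the largest size of a matching. For weights $w=(w_e)_{e\in E}$, let
\[
R_w(x):=\sum_{M}(-x)^{|M|}\prod_{e\in M}w_e ,
\]
where $M$ runs over all matchings, including the empty one. For a board we write $R_H$ when all weights equal $1$. This is the usual rook polynomial evaluated at $-x$, so the root that matters is now $x=1$. If two boards have no row or column in common, the polynomial of their union is the product of their polynomials.

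Finally, $(N)_l=N(N-1)\cdots(N-l+1)$, and $\cL_N$ is the linear functional on polynomials in $x$ given by
\[
\cL_N(x^l):=\frac{N^l}{(N)_l}=\prod_{1\le j<l}\frac{N}{N-j}.
\]

\subsection{The numerator of a centered moment}
The following expansion is elementary; compare \cite[Section 5]{CN25} and \cite[Section 6.3]{CCN26}.

\begin{proposition}\label{prop:rational}
Put $w_e(N):=\sum_{j=0}^{p_e-1}(1-N)^j$. Then
\begin{equation}\label{eq:rational}
(-N)^kI_H(N)=\cL_N(R_{w(N)})=\frac{Q_H(N)}{(N-1)\cdots(N-\nu+1)},
\end{equation}
where $Q_H\in\mathbb Z[N]$ has degree at most $k-1$ and
\begin{equation}\label{eq:Qzero}
|Q_H(0)|=(k-1)\,(\nu-1)!.
\end{equation}
\end{proposition}

\begin{proof}
Checking the two values $g_e=0$ and $g_e=1$ gives
\[
(-N)^{p_e}[g_e]^{p_e}=1-Nw_e(N)g_e .
\]
The expectation of $\prod_{e\in M}g_e$ is $1/(N)_{|M|}$ if $M$ is a matching, and zero otherwise. Expanding the product over $E$ proves the first equality in \eqref{eq:rational}.

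Let $r_l(N)$ be the sum of $\prod_{e\in M}w_e(N)$ over the matchings of size $l$. The second equality holds with
\begin{equation}\label{eq:Q}
Q_H=(1-r_1)u_1+\sum_{l=2}^{\nu}(-1)^lr_lu_l,
\qquad u_l:=N^{l-1}\prod_{j=l}^{\nu-1}(N-j).
\end{equation}
Here $\deg u_l=\nu-1$ and $\deg r_l\le k-|E|\le k-\nu$. Moreover $r_1(0)=k$, and $u_l(0)=0$ for $l\ge2$, which gives \eqref{eq:Qzero}.
\end{proof}

From now on, $k\ge2$. Then $Q_H\neq0$ by \eqref{eq:Qzero}, so $I_H(N)\sim cN^{-\omega(H)}$ as $N\to\infty$, where $c$ is a nonzero integer and
\begin{equation}\label{eq:omega}
\omega(H):=k+\nu-1-\deg Q_H .
\end{equation}
Our question thus asks for a lower bound on $\deg Q_H$.

We recall what is known in the other direction. By \cite[Proposition 3.3]{CN25}, we have $\cL_N((x-1)^j)=N^ja_j(N)$, where $a_0=1$, $a_1=0$, and for $j\ge2$ the leading term $\tilde a_j(N)$ of $a_j(N)$ is a positive multiple of $N^{-j-\lceil j/2\rceil}$. Expanding $R_H$ in powers of $x-1$ gives the estimate of \cite[Section 6.3]{CCN26}: if $H$ is a board and $(1-x)^m$ divides $R_H$, then
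\begin{equation}\label{eq:CCN}
\omega(H)\ge k+\lceil m/2\rceil .
\end{equation}

\begin{remark}
In \cite{CN25}, the order of the Weingarten function is read off from a formula whose terms have a common, explicit sign. No such formula should be expected for all moments. Indeed, a board with $R_H(1)\ne0$ has $I_H(N)\sim(-N)^{-k}R_H(1)$, and deciding the sign of $R_H(1)$ for such boards is \#P-hard \cite[Theorem 2]{BGGS}.
\end{remark}

\section{Zeros in negative dimension}\label{sec:zeros}

\subsection{Opposite roots of a rook polynomial}
We use two published theorems. The first is due to Heilmann and Lieb \cite{HL72}: for nonnegative weights on the edges of a graph with matching number $\nu$,
\begin{equation}\label{eq:HL}
R_w(x)=\prod_{i=1}^{\nu}(1-\lambda_ix)
\quad\text{with}\quad\lambda_1\ge\dots\ge\lambda_\nu\ge0 .
\end{equation}
The second is the Lax conjecture, proved in \cite{HV07,LPR05}. Let $P(z,s,t)$ be a real homogeneous polynomial of degree $n$ with $P(1,0,0)=1$, and assume that $P(\cdot,s,t)$ has only real roots for all real $s,t$. Then $P=\det(z-sA-tB)$ for some real symmetric $n\times n$ matrices $A,B$.

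Matching polynomials are treated as hyperbolic polynomials in the edge variables in \cite{A19}. The idea of using the Lax conjecture to transfer eigenvalue inequalities to hyperbolic polynomials is due to Gurvits \cite{Gu04}. We combine these with a change of sign outside a maximum matching.

\begin{proposition}\label{prop:opposite}
If $w_e\ge1$ for all $e\in E$, then for $1\le i\le\nu$,
\[
\sqrt{\lambda_i}+\sqrt{\lambda_{\nu+1-i}}\ge2,
\qquad\text{and hence}\qquad
\lambda_i+\lambda_{\nu+1-i}\ge2 .
\]
\end{proposition}

\begin{proof}
Fix a matching $M_0$ of size $\nu$ and consider
\[
P(z,s,t):=\sum_M(-1)^{|M|}z^{2\nu-2|M|}s^{2|M\cap M_0|}t^{2|M\setminus M_0|}\prod_{e\in M}w_e .
\]
This polynomial is homogeneous of degree $2\nu$, and $P(1,0,0)=1$. For real $s,t$ it equals $z^{2\nu}R_{w'}(z^{-2})$, where $w'_e=s^2w_e$ on $M_0$ and $w'_e=t^2w_e$ elsewhere. By \eqref{eq:HL} its roots in $z$ are real. Therefore $P=\det(z-sA-tB)$ with $A,B$ real symmetric.

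Write $\mu_j(C)$ for the $j$-th largest eigenvalue of $C$. Since $P$ is even in $t$, both $A+B$ and $A-B$ have the eigenvalues $\pm\sqrt{\lambda_j}$. Also $P(z,1,0)=\prod_{e\in M_0}(z^2-w_e)$, so $\mu_\nu(A)\ge1$. Weyl's inequality $\mu_{i+j-1}(C+C')\le\mu_i(C)+\mu_j(C')$ yields
\[
2\le\mu_\nu(2A)\le\mu_i(A+B)+\mu_{\nu+1-i}(A-B)
=\sqrt{\lambda_i}+\sqrt{\lambda_{\nu+1-i}} .
\]
The second inequality of the statement follows by convexity of the square.
\end{proof}

\subsection{The Walsh convolution}
For $a,b\in\R^\nu$, set
\[
\chi_{a,b}(y):=\frac1{\nu!}\sum_{\sigma\in S_\nu}\prod_{i=1}^{\nu}\bigl(y-a_i-b_{\sigma(i)}\bigr).
\]
By a theorem of Walsh \cite{W22}, all roots of $\chi_{a,b}$ are real. This polynomial is the finite free additive convolution of \cite{MSS22}. We write $a\boxplus b$ for the list of its roots in nonincreasing order.

Some properties are immediate from the definition. The operation is commutative, it ignores the order of the entries, and $a\boxplus0$ is the reordering of $a$. Adding a constant to all entries of $a$ adds that constant to all entries of $a\boxplus b$. Call a list \emph{symmetric} if it equals its negative up to order. If $a$ and $b$ are symmetric, so is $a\boxplus b$.

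The next lemma belongs to the classical theory of interlacing polynomials (see \cite{F06}; part (ii) goes back to M.~Riesz for first order differential operators). We include its proof.

\begin{lemma}\label{lem:walsh}
\emph{(i)} Each entry of $a\boxplus b$ is a nondecreasing function of each $a_i$ and each $b_i$.

\emph{(ii)} If any two entries of $b$ differ by at least $\delta>0$, the same is true of $a\boxplus b$.
\end{lemma}

\begin{proof}
(i) It suffices to vary $t=a_1$. We have $\chi_{a,b}=f_0-tf_1$, where $f_0,f_1$ are monic real polynomials of degrees $\nu$ and $\nu-1$. The roots of their greatest common divisor do not move. The remaining roots are the solutions of $\psi(y)=t$, where $\psi=f_0/f_1$.

By Walsh's theorem, $\psi$ takes no real value in the open upper half-plane, and consequently has no pole there. Since $\psi(y)\sim y$ at infinity, $\psi$ maps this half-plane into itself. Thus $\psi'>0$ at every real point that is not a pole, and the solutions of $\psi(y)=t$ increase with $t$.

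(ii) We use the Hermite--Kakeya--Obreschkoff theorem \cite[Section 6.3]{RS02}: two real polynomials of the same degree have real, weakly interlacing roots if and only if all their nonzero real linear combinations have only real roots.

Let $f(y)=\prod_j(y-b_j)$. Since $\chi_{a,b}$ is symmetric in the $b_j$ and affine in each of them, $\chi_{a,b}=Tf$ for a linear map $T$ depending only on $a$. The roots of $f(y)$ and $f(y-\delta)$ interlace. Hence $(1-t)f(y)+tf(y-\delta)$ is monic with real roots for every real $t$, and so is its image
\[
(1-t)\chi_{a,b}(y)+t\chi_{a,b}(y-\delta)
\]
under $T$. Dividing by $t$ and letting $t\to\infty$ covers the remaining linear combination. Therefore the roots of $\chi_{a,b}(y)$ and $\chi_{a,b}(y-\delta)$ interlace, which is the claim.
\end{proof}

\subsection{Location of the zeros}
We can now state the structural result of the paper.

\begin{theorem}\label{thm:zeros}
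Let $H$ be a pattern of degree $k\ge2$. There are distinct positive numbers $\alpha_i$, $2\le i\le\lfloor\nu/2\rfloor$, such that
\[
Q_H(-\alpha_i)=0
\qquad\text{and}\qquad
\alpha_i\le\frac{7\nu^3}{(\nu+1-2i)^2}.
\]
\end{theorem}

For the diagonal moment, \eqref{eq:omega} gives $\deg Q_H=\lfloor k/2\rfloor-1$, so the theorem accounts for all the zeros.

\begin{corollary}\label{cor:product}
For every $k\ge2$ there are distinct positive numbers $\alpha_i$ such that
\[
a_k(N)=\tilde a_k(N)\prod_{i=2}^{\lfloor k/2\rfloor}\Bigl(1+\frac{\alpha_i}{N}\Bigr)\prod_{j=1}^{k-1}\Bigl(1-\frac jN\Bigr)^{-1}.
\]
\end{corollary}

For instance, $\alpha_2=6$ when $k=4$, and $\alpha_2=12/5$ when $k=5$.

\begin{proof}[Proof of Theorem \ref{thm:zeros}]
We may assume $\nu\ge4$. Let $N=-\alpha$ with $\alpha>0$. The weights
\[
w_e(-\alpha)=1+(1+\alpha)+\dots+(1+\alpha)^{p_e-1}
\]
are at least $1$. Let $\lambda=\lambda(\alpha)$ be the list attached to them by \eqref{eq:HL}.

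\smallskip
\emph{Step 1: the moment as a convolution.}
Put
\[
c_l:=\cL_{-\alpha}(x^l)=\frac{\alpha^l}{\alpha(\alpha+1)\cdots(\alpha+l-1)} .
\]
The polynomial $\sum_l(-1)^l\binom\nu lc_lx^l$ is the Kummer function ${}_1F_1(-\nu;\alpha;\alpha x)$, which is a multiple of the Laguerre polynomial $L_\nu^{(\alpha-1)}(\alpha x)$. Since $\alpha-1>-1$, it has simple positive roots $\xi_1<\dots<\xi_\nu$ (for Laguerre and Hermite polynomials, see \cite[Chapters V and VI]{Sz75}). In terms of the elementary symmetric polynomials $\mathrm e_l$, this means
\begin{equation}\label{eq:elem}
\mathrm e_l(1/\xi_1,\dots,1/\xi_\nu)=\binom\nu lc_l .
\end{equation}
It follows that
\[
\cL_{-\alpha}(R_{w(-\alpha)})
=\sum_{l=0}^\nu(-1)^l\mathrm e_l(\lambda)c_l
=\frac1{\nu!}\sum_{\sigma\in S_\nu}\prod_{i=1}^\nu\Bigl(1-\frac{\lambda_i}{\xi_{\sigma(i)}}\Bigr)
=\frac{\chi_{\lambda,-\xi}(0)}{\xi_1\cdots\xi_\nu}.
\]

Let $(y_1(\alpha),\dots,y_\nu(\alpha)):=\lambda\boxplus(-\xi)$. These numbers depend continuously on $\alpha$, and they are distinct by Lemma \ref{lem:walsh}(ii). By \eqref{eq:rational}, $Q_H(-\alpha)=0$ whenever one of them vanishes, and two of them cannot vanish at the same $\alpha$. It is therefore enough to show, for $2\le i\le\lfloor\nu/2\rfloor$, that $y_i$ is negative for small $\alpha$ and positive at $\alpha=7\nu^3/(\nu+1-2i)^2$.

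\smallskip
\emph{Step 2: small $\alpha$.}
As $\alpha\to0$ we have $c_2\to0$. By \eqref{eq:elem}, $\xi_2^{-2}\le(\xi_1\xi_2)^{-1}\le\binom\nu2c_2$, so $\xi_2\to\infty$. On the other hand, $\lambda_1\le\sum_ew_e(-\alpha)$ stays bounded. Replacing every $\lambda_j$ by $\lambda_1$ and using Lemma \ref{lem:walsh}(i), we obtain for $i\ge2$
\[
y_i\le y_2\le\lambda_1-\xi_2\longrightarrow-\infty .
\]

\smallskip
\emph{Step 3: comparison with symmetric lists.}
Let $d_j:=(\lambda_j-\lambda_{\nu+1-j})/2$. The list $d$ is symmetric, and Proposition \ref{prop:opposite} gives
\begin{equation}\label{eq:lambda-d}
\lambda_j\ge1+d_j .
\end{equation}

By the three-term recurrence of the Laguerre polynomials, the numbers $\alpha\xi_j$ are the eigenvalues of the symmetric tridiagonal matrix $J$ with diagonal entries $\alpha+2j$ $(0\le j<\nu)$ and off-diagonal entries $\sqrt{j(\alpha+j-1)}$ $(1\le j<\nu)$. Let $K$ be the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt j$. Its eigenvalues $h_1<\dots<h_\nu$ are the roots of the monic Hermite polynomial $\mathrm{He}_\nu$, and they form a symmetric list. Since
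\[
0\le\sqrt{j(\alpha+j-1)}-\sqrt{j\alpha}\le\sqrt{j(j-1)}\le\nu-1,
\]
the absolute row sums of $J-\alpha-\sqrt\alpha K$ are at most $4(\nu-1)$, and so is its norm. By Weyl's inequality,
\begin{equation}\label{eq:xi-h}
\xi_j\le1+\frac{h_j}{\sqrt\alpha}+\frac{4(\nu-1)}{\alpha}.
\end{equation}

Put $z:=d\boxplus(-h/\sqrt\alpha)$, which is a symmetric list. Lemma \ref{lem:walsh}(i), \eqref{eq:lambda-d} and \eqref{eq:xi-h} show that
\begin{equation}\label{eq:y-z}
y_i\ge z_i-\frac{4(\nu-1)}{\alpha}.
\end{equation}

\smallskip
\emph{Step 4: spacing.}
The function $u(x)=e^{-x^2/4}\mathrm{He}_\nu(x)$ solves $u''+(\nu+\frac12-\frac{x^2}4)u=0$. By Sturm's comparison theorem, consecutive $h_j$ differ by at least $\pi/\sqrt{\nu+1/2}$. The symmetry of $z$ and Lemma \ref{lem:walsh}(ii) then give, for $i\le\nu/2$,
\[
2z_i=z_i-z_{\nu+1-i}\ge\frac{\pi(\nu+1-2i)}{\sqrt{\alpha(\nu+1/2)}} .
\]
By \eqref{eq:y-z}, we have $y_i>0$ as soon as
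\[
\alpha>\frac{64}{\pi^2}\cdot\frac{(\nu-1)^2(\nu+1/2)}{(\nu+1-2i)^2}.
\]
Since $64/\pi^2<7$ and $(\nu-1)^2(\nu+1/2)\le\nu^3$, the value of $\alpha$ chosen in Step 1 satisfies this condition.
\end{proof}

\section{The fastest decay of a centered moment}\label{sec:fastest}

We now answer the question of the introduction for fixed indices.

\begin{theorem}\label{thm:main}
Every pattern $H$ of degree $k\ge2$ and matching number $\nu$ satisfies
\begin{equation}\label{eq:main}
\omega(H)\le k+\lceil\nu/2\rceil .
\end{equation}
If $k$ is even, then $\omega(H)\le k+\lfloor\nu/2\rfloor$.

Conversely, for all $k\ge2$ and $1\le\nu\le k$, some board with these parameters has $\omega(H)\ge k+\lfloor\nu/2\rfloor$. When $\nu=k$, equality holds in \eqref{eq:main}.
\end{theorem}

\begin{proof}
Theorem \ref{thm:zeros} and $Q_H\ne0$ give $\deg Q_H\ge\lfloor\nu/2\rfloor-1$. In view of \eqref{eq:omega}, this is \eqref{eq:main}.

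For even $k$ there is an independent arithmetic argument. Let $s=\lceil\nu/2\rceil-1$ be the number of even integers in $\{1,\dots,\nu-1\}$, and reduce \eqref{eq:Q} modulo $2$. We have $u_1\equiv N^s(N+1)^{\nu-1-s}$. For $l\ge2$, the polynomial $u_l$ is obtained from $u_1$ by replacing some factors, among them $N-1$, by $N$. Its reduction is therefore divisible by $N^{s+1}$. Hence the coefficient of $N^s$ in $Q_H$ is congruent to $1-r_1(0)=1-k$, which is odd. This gives $\deg Q_H\ge s$, as required.

For the converse, take $k-\nu+1$ positions in one row and $\nu-1$ further isolated positions. Then $R_H=(1-x)^{\nu-1}(1-(k-\nu+1)x)$, and \eqref{eq:CCN} applies with $m=\nu-1$. Finally, $\nu=k$ means that $I_H=a_k$.
\end{proof}

\begin{corollary}\label{cor:smallest}
For every $k\ge2$ there are $\gamma_k>0$ and $N_k$ with the following property. If $N\ge N_k$ and two of the indices $i_1,\dots,i_k$ or two of the indices $j_1,\dots,j_k$ coincide, then
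\[
\left|\int_{g\in S_N}[g_{i_1j_1}]\cdots[g_{i_kj_k}]\,\d g\right|\ge\gamma_k\,N\,a_k(N).
\]
\end{corollary}

\begin{proof}
Here $\nu\le k-1$. Theorem \ref{thm:main} bounds $\omega(H)-k$ by $(k-1)/2$ if $k$ is odd, and by $k/2-1$ if $k$ is even. In both cases the bound is $\lceil k/2\rceil-1$. Up to relabeling, there are finitely many patterns of degree $k$.
\end{proof}

The diagonal pattern has as many connected components as possible. At the other extreme, the maximal exponent drops from about $3k/2$ to about $5k/4$.

\begin{corollary}\label{cor:connected}
Among the patterns of degree $k\ge2$ whose graph is connected, the largest value of $\omega(H)$ lies between $k+\lfloor k/4\rfloor$ and $k+\lceil k/4\rceil$.
\end{corollary}

\begin{proof}
A connected graph with at least $2\nu$ vertices has at least $2\nu-1$ edges. Thus $\nu\le\lceil k/2\rceil$, and \eqref{eq:main} gives the upper bound.

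For the lower bound, write $k=2n+j$ with $j\in\{0,1\}$. Take the positions $(i,i)$ and $(n+1,i)$ for $1\le i\le n$, and add $(n+1,n+1)$ if $j=1$. This board is connected, and
\[
R_H=(1-x)^{n-1}\bigl((1-x)(1-jx)-nx\bigr).
\]
By \eqref{eq:CCN}, $\omega(H)\ge k+\lfloor n/2\rfloor=k+\lfloor k/4\rfloor$.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} gives the exact maximum of $\omega$ for each pair $(k,\nu)$, except when $\nu<k$ and both are odd. In that case it leaves two possible values, and we do not decide between them in general. Both occur. If $\nu=1$, then $\omega\le k$ by \eqref{eq:omega}. For $(k,\nu)=(5,3)$, the board $\{(1,1),(1,2),(1,3),(2,1),(3,4)\}$ of \cite{CCN26} has moment $8/(N^5(N-1)(N-2))$, so it attains \eqref{eq:main}.
\end{remark}

\begin{remark}
The bound \eqref{eq:main} also holds for the edge indicators of a uniform perfect matching of $n$ points, centered at $1/(n-1)$, as the even integer $n$ tends to infinity. Put $N=(n-1)/2$. The computation of Proposition \ref{prop:rational} shows that $(1-n)^k$ times the moment equals $\cL_N(R_w)$, with $w_e=\sum_{j<p_e}(1-2N)^j$. Its value at $N=0$ is again $1-k$. The graph need not be bipartite, but Section \ref{sec:zeros} does not use bipartiteness, and it only requires the weights to be continuous and at least $1$ for $N\le0$.
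\end{remark}

\section{A uniform lower bound}\label{sec:uniform}

In trace methods the degree grows with $N$. A positive lower bound cannot hold in every dimension $N\ge k$, since \eqref{eq:Q} gives
\[
\int_{g\in S_N}[g_{11}][g_{12}][g_{22}][g_{33}]\,\d g=\frac{N-6}{N^4(N-1)(N-2)} .
\]
However, the bounds on the zeros in Theorem \ref{thm:zeros} yield a lower bound in most dimensions.

\begin{theorem}\label{thm:uniform}
Let $H$ be a pattern of degree $k\ge2$, let $0<\varepsilon\le1$ and let $X\ge k$. For all but at most $\max(k,\varepsilon X)$ integers $N\in[k,X]$,
\begin{equation}\label{eq:uniform}
|I_H(N)|\ \ge\ \Bigl(\frac{\varepsilon}{600}\Bigr)^kN^{-k}\Bigl(\frac\nu N\Bigr)^{\lceil\nu/2\rceil}
\ \ge\ \Bigl(\frac{\varepsilon}{10^4}\Bigr)^ka_k(N).
\end{equation}
\end{theorem}

\begin{proof}
Using Theorem \ref{thm:zeros}, factor
\[
Q_H(N)=Q_H(0)\,S(N)\prod_{i=2}^{\lfloor\nu/2\rfloor}\Bigl(1+\frac N{\alpha_i}\Bigr),
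\]
where $S$ is a polynomial of degree less than $k$ with $S(0)=1$. We claim that for $N\ge k$,
\begin{equation}\label{eq:IS}
N^k|I_H(N)|\ge e^{-4k}\Bigl(\frac\nu N\Bigr)^{\lceil\nu/2\rceil}|S(N)| .
\end{equation}
This is clear if $\nu=1$. Otherwise put $s=\lfloor\nu/2\rfloor-1\ge0$. The $s$ numbers $\nu+1-2i$ are distinct positive integers, so their product is at least $s!$. By \eqref{eq:rational} and \eqref{eq:Qzero},
\[
N^k|I_H(N)|\ge\frac{(\nu-1)!}{N^{\nu-1}}\cdot\frac{N^s(s!)^2}{(7\nu^3)^s}\,|S(N)| .
\]
Now $j!\ge\nu^je^{-\nu}$ for all $j\ge0$, $7^s\le e^\nu$, and $\nu-1-s=\lceil\nu/2\rceil$. This proves \eqref{eq:IS}. Since $4e^5<600$, the first inequality of \eqref{eq:uniform} follows from Lemma \ref{lem:remez} below.

The second inequality holds for all $N\ge k$. Put $b_j=N^ja_j(N)$. The recursion in the proof of \cite[Proposition 3.3]{CN25} reads
\[
b_j=\frac{j-1}{N-j+1}\,(2b_{j-1}+b_{j-2}),\qquad b_0=1,\quad b_1=0 .
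\]
As $k/N\le1$, induction on $j\le k$ gives
\[
b_j\le3^j\,\frac{N^j}{(N)_j}\Bigl(\frac kN\Bigr)^{\lceil j/2\rceil}.
\]
We have $N^k/(N)_k\le k^k/k!\le e^k$ and $(k/\nu)^{\lceil\nu/2\rceil}\le(k/\nu)^\nu\le e^{k/e}$. Therefore
\[
b_k\le(3e)^k\Bigl(\frac kN\Bigr)^{\lceil\nu/2\rceil}\le\bigl(3e^{1+1/e}\bigr)^k\Bigl(\frac\nu N\Bigr)^{\lceil\nu/2\rceil},
\]
and $600\cdot3e^{1+1/e}<10^4$.
\end{proof}

The remaining lemma is a discrete inequality of Remez type.

\begin{lemma}\label{lem:remez}
Let $S$ be a polynomial of degree $D<k$ with $S(0)=1$, and let $0<\varepsilon\le1$. Fewer than $\max(k,\varepsilon X)$ integers $N\in[1,X]$ satisfy $|S(N)|<(\varepsilon/(4e))^k$.
\end{lemma}

\begin{proof}
We may assume $D\ge1$. Suppose that there are $n\ge\max(k,\varepsilon X)$ such integers, and put $t=\lfloor(n-1)/D\rfloor\ge1$. Then $2tD\ge(t+1)D\ge n\ge\varepsilon X$. Taking every $t$-th of these integers, we find $N_0,\dots,N_D$ among them with $|N_i-N_j|\ge t|i-j|$. Let $\tau=\max_j|S(N_j)|$. Lagrange interpolation at $0$ gives
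\[
1\le\tau\sum_{j=0}^D\frac{X^D}{t^D\,j!\,(D-j)!}
=\frac{\tau\,(2X/t)^D}{D!}
\le\tau\Bigl(\frac{2eX}{tD}\Bigr)^D
\le\tau\Bigl(\frac{4e}\varepsilon\Bigr)^k<1,
\]
a contradiction.
\end{proof}

\section{Cancellations of arbitrary order: examples}\label{sec:examples}

One might hope to prove Theorem \ref{thm:main} by computing the first few terms of the expansion in $1/N$. The examples of this section show that any number of these terms can vanish. With repeated entries, three positions are enough.

\begin{example}
For $p\ge1$, consider
\[
\int_{g\in S_N}[g_{11}]^p[g_{12}]^{2p-1}[g_{22}]^p\,\d g .
\]
The disjoint events $\{g_{12}=1\}$ and $\{g_{11}=g_{22}=1\}$ contribute $(N-1)^{2p-1}N^{-4p}$ and its negative. Both contributions have order $N^{-2p-1}$, and they cancel exactly. With $q=1-N$, formula \eqref{eq:rational} shows that the integral equals
\[
\frac{(q+1)(2q^p-q-1)}{N^{4p-1}\,q(q-1)},
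\]
which has order $N^{-3p}$.
\end{example}

For distinct entries the construction is less direct.

\begin{theorem}\label{thm:deep}
For every integer $r\ge1$ there is a board $H$, of some degree $k\ge2$, such that $1$ is a simple root of $R_H$ and $\omega(H)=k+r$.
\end{theorem}

\begin{proof}
We take $H$ to consist of one isolated position and a nonempty board $B$ whose polynomial $F=R_B$ satisfies $F(1)\ne0$. Thus $R_H=(1-x)F$.

\smallskip
\emph{Step 1: a criterion.}
As in the integral formulas for rook polynomials of Joni--Rota and Godsil \cite{JR80,Go81}, Euler's integral gives
\[
\cL_N(f)=\frac{N^{N+1}}{N!}\int_0^\infty f(1/t)\,t^Ne^{-Nt}\,\d t
\qquad(\deg f\le N).
\]
The map $s=\sgn(t-1)\sqrt{2(t-1-\log t)}$ is an analytic diffeomorphism from $(0,\infty)$ onto $\R$, and $s\,\d s=(1-1/t)\,\d t$. Near $t=1$ we have $s=u(1-\frac23u+\frac12u^2-\cdots)^{1/2}$ with $u=t-1$. Hence $x(s):=1/t=1-s+\cdots$ has rational Taylor coefficients. In the variable $s$,
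\[
\cL_N((1-x)F)=\frac{N^{N+1}e^{-N}}{N!}\int_0^\infty\bigl(F(x(s))-F(x(-s))\bigr)\,s\,e^{-Ns^2/2}\,\d s .
\]

Let $v_j(B)\in\mathbb Q$ be the coefficient of $s^{2j-1}$ in $\log\bigl(F(x(s))/F(1)\bigr)$. Suppose that
\begin{equation}\label{eq:criterion}
v_1(B)=\dots=v_{r-1}(B)=0,\qquad v_r(B)\ne0 .
\end{equation}
Then $F(x(s))-F(x(-s))\sim2F(1)v_r(B)s^{2r-1}$ as $s\to0$. By Watson's lemma the integral has exact order $N^{-r-1/2}$, and by Stirling's formula the prefactor has order $N^{1/2}$. So \eqref{eq:criterion} implies $\omega(H)=k+r$.

\smallskip
\emph{Step 2: reduction to a cone.}
The vector $v(B)=(v_1(B),\dots,v_r(B))$ is additive under unions of boards with disjoint rows and columns. We will show that the convex cone generated by these vectors is all of $\R^r$. By Carath\'eodory's theorem, $(0,\dots,0,1)$ is then a nonnegative combination of linearly independent vectors $v(B)$. Its coefficients are rational because the vectors are. Clearing denominators gives a union of boards satisfying \eqref{eq:criterion}.

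A convex cone other than $\R^r$ lies in a closed half-space. It therefore suffices to prove that every form $\ell=\sum_{j\le j_0}\beta_jv_j$ with $\beta_{j_0}\ne0$ takes both signs on boards with $F(1)\ne0$.

\smallskip
\emph{Step 3: both signs occur.}
We have $v_1=-F'(1)/F(1)$. Two positions in a row give $F=1-2x$ and $v_1=-2$. The board $\{(1,1),(1,2),(1,3),(1,4),(2,1)\}$ gives $F=1-5x+3x^2$ and $v_1=1$. This settles the case $j_0=1$.

For $j_0\ge2$, let $B_n$ be the staircase board whose graph is a path with $n$ vertices. Its polynomial satisfies $F_n=F_{n-1}-xF_{n-2}$ with $F_0=F_1=1$, so
\[
F_n(x)=x^{n/2}\,\frac{\sin((n+1)\phi)}{\sin\phi},\qquad x=\frac1{4\cos^2\phi}.
\]
Along $x=x(s)$ we have $\phi=\pi/3-\kappa s+O(s^2)$ with $\kappa=1/(2\sqrt3)$. If $n+1\equiv\pm1\pmod 3$, then $F_n(1)\ne0$. As $n\to\infty$ in one of these two residue classes,
\[
\log\frac{F_n\bigl(x(\frac z{n+1})\bigr)}{F_n(1)}
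\longrightarrow-\frac z2+\log\frac{\sin(\pi/3\mp\kappa z)}{\sin(\pi/3)},
\]
uniformly for $z$ in a small complex disk around $0$. The Taylor coefficients converge as well. Thus $v_1(B_n)=O(n)$, and the product formula for the sine gives, for $j\ge2$,
\[
\frac{v_j(B_n)}{(n+1)^{2j-1}}\longrightarrow
\mp\frac{(3\kappa/\pi)^{2j-1}}{2j-1}
\Bigl(1-\frac1{2^{2j-1}}+\frac1{4^{2j-1}}-\frac1{5^{2j-1}}+\cdots\Bigr).
\]
The alternating series is positive. Hence $\ell(B_n)/(n+1)^{2j_0-1}$ has nonzero limits of opposite signs along the two residue classes, which completes the proof.
\end{proof}

\end{document}
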